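\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage,hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Arch}{\mathcal{A}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sign}{sign}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}

\title{A short proof of the error bounds for deep ReLU neural networks in $W^{s,p}$ norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of G\"uhring, Kutyniok, and Petersen on the approximation of $W^{n,p}$ functions by deep ReLU networks in $W^{s,p}$ norms, for the full range of parameters and with the same bounds on layers, weights, and neurons. First, we approximate the function by one trigonometric polynomial. Second, we replace $e^{it}$ by its piecewise linear interpolant on a fine grid, which a network of logarithmic size computes exactly. The proof uses no approximate multiplication, no partition of unity, and no interpolation spaces.
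\end{abstract}

\section{Introduction}
When neural networks are used to solve partial differential equations, they have to reproduce the derivatives of a function along with its values. This raises the question of how large a network must be to reach a given accuracy in a Sobolev norm.

For the ReLU activation function and the uniform norm, the basic upper bound is due to Yarotsky~\cite{Yar}. G\"uhring, Kutyniok, and Petersen \cite[Theorem~4.1]{GKP} extended it to Sobolev norms. They showed that $\mathcal O(\log(1/\eps))$ layers and $\mathcal O(\eps^{-d/(n-s)}\log(1/\eps))$ weights suffice to approximate every function in a ball of $W^{n,p}((0,1)^d)$ with $W^{s,p}$ error $\eps$, where $0\le s\le1$. This paper contains a simpler proof of their theorem.

\subsection{Local and global constructions}
The proofs in \cite{Yar,GKP} are local. An approximate square is turned into an approximate product, and nested approximate products emulate Taylor polynomials multiplied by a partition of unity. For $s>0$, the derivative of the error has to be followed through each of these stages. Later work carries the scheme over to other activation functions \cite{GR}, replaces the Taylor polynomials by finite elements or B-splines \cite{OPS,YLW}, or adds bit extraction to obtain better rates with deeper networks \cite{Sie,YYX,Nag}. All proofs of the theorem that we know of rest on local polynomials and approximate products.

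Global constructions also have a long history. Trigonometric polynomials serve as an intermediate step for shallow networks in \cite{MM}, and for $L^p$ approximation by ReLU networks with intra-layer links in \cite{LFZ}. The usual ReLU network for the cosine \cite{EPGB}, however, is itself assembled from approximate products. It has depth of order $\log^2(1/\eps)$, which is too large for our purpose. Schneider, Ullrich, and Vyb\'iral \cite{SUV} avoid products by working with the piecewise linear Riesz basis that originates in \cite{DDFHP}. They treat the $L^2$ error for smoothness below one.

The closest work to ours is that of Huybrechs \cite[Sections~3 and~5.2]{Huy}. He approximates sine and cosine simultaneously, with exponential accuracy in the depth, by folding the argument into a small interval and unfolding with the addition theorems. He also points out that this allows networks to represent Fourier series. Folding appears earlier in \cite{Tel} and, combined with rotations, in the polyhedral approximation of the disc in \cite{BN}.

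\subsection{Our contribution}
We show that one folding recursion, together with a classical Jackson estimate, proves the whole theorem. Let $E=C+iS$ be the piecewise linear interpolant of $e^{it}$ on the grid $h\Z$. It satisfies
\begin{equation}\label{eq:identities}
E(t+a)=e^{ia}E(t)\quad(a\in h\Z),\qquad C(t)=C(|t|),\qquad S(t)=\big|t+S(|t|)\big|-|t|.
\end{equation}
Hence $E(t)$ can be recovered from $t$ and $E(|t|-a)$ by a fixed number of neurons, and $\mathcal O(m)$ neurons compute $E$ on $[-2^mh,2^mh]$. Our approximation of $f$ is
\[
x\mapsto\re\sum_{k\in\{-K,\dots,K\}^d}\gamma_k\,E(k\cdot x),
\]
where the $\gamma_k$ are damped Fourier coefficients of an extension of $f$.

The idea of unfolding sine and cosine together belongs to \cite{Huy}, where it is also observed, for the square function, that unfolding an interpolant gives an interpolant. What we add is the form \eqref{eq:identities} of the recursion and its use for Sobolev error bounds. Since the identities are exact, no error has to be propagated through the layers. The error of the derivative is simply that of linear interpolation in one variable. Besides elementary facts on weak derivatives and Fourier analysis, the only result we quote is the Sobolev extension theorem, which is used in \cite{GKP} as well.

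\subsection{Outline}
Sections~\ref{sec:nn} and~\ref{sec:sob} fix the terminology for networks and Sobolev spaces. The theorem is stated in Section~\ref{sec:main}, and Section~\ref{sec:disc} compares the two proofs. Appendix~\ref{app:sob} proves two classical estimates. Appendix~\ref{app:upper} contains the recursion and the proof of the theorem.

\subsection{Notation}
Throughout, $\Omega:=(0,1)^d$ and $\varrho(t):=\max\{0,t\}$. For $K\in\N=\{1,2,\dots\}$ we set $\Lambda_K:=\{-K,\dots,K\}^d$. The symbol $|\cdot|$ stands for the Euclidean norm of a real or complex vector and for the order of a multi-index. We write $X\lesssim Y$ if $X\le cY$ with a constant $c$ that depends only on $d,n,p$, and $s$.

\section{Neural networks}\label{sec:nn}
We work in the model of \cite{GKP}, in which a layer may read all earlier layers.

\begin{definition}
A \emph{neural network} with layer sizes $N_0=d,N_1,\dots,N_L$ is a list $\Phi=((A_l,b_l))_{l=1}^L$ with $A_l\in\R^{N_l\times(N_0+\dots+N_{l-1})}$ and $b_l\in\R^{N_l}$. Its \emph{realization} is the map $R_\varrho(\Phi):x_0\mapsto x_L$ given by
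\[
x_l=\varrho\big(A_l(x_0,\dots,x_{l-1})+b_l\big)\quad(1\le l<L),\qquad x_L=A_L(x_0,\dots,x_{L-1})+b_L,
\]
with $\varrho$ applied to each coordinate. The network has $L(\Phi):=L$ \emph{layers} and $N(\Phi):=N_0+\dots+N_L$ \emph{neurons}. Its number of \emph{weights} $M(\Phi)$ counts the nonzero entries of the $A_l$ and $b_l$. It is \emph{standard} if each layer reads only the preceding one.

An \emph{architecture} $\Arch$ is a network with entries in $\{0,1\}$. A network \emph{has architecture} $\Arch$ if it has the same layer sizes and its entries vanish wherever those of $\Arch$ do.
\end{definition}

All our networks come from formulas of the following kind.

\begin{definition}
A \emph{chain of length $T$} is a list of functions $z_1,\dots,z_T:\R^d\to\R$ such that $z_1$ is affine and each later $z_j$ is a constant plus a linear combination of at most three of the functions $z_l,|z_l|$ with $l<j$.
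\end{definition}

\begin{lemma}\label{lem:chain}
Let $J$ chains of length $T$ be given. Then there is an architecture with $T+1$ layers, $2JT+d+1$ neurons, and at most $J(16T+2d)$ weights such that every real linear combination of members of these chains is realized by a network with this architecture. Only the last layer depends on the coefficients of the combination.
\end{lemma}

\begin{proof}
For each chain, place the neurons $\varrho(z_j)$ and $\varrho(-z_j)$ in layer $j$. Their difference is $z_j$ and their sum is $|z_j|$. Therefore a neuron needs at most $d+1$ weights if $j=1$, and at most $7$ if $j>1$. The output neuron is connected to all $2JT$ hidden neurons.
\end{proof}

\section{Sobolev spaces}\label{sec:sob}
Let $1\le p\le\infty$. For an integer $n\ge0$, the norm of $u$ in $W^{n,p}(\Omega)$ is the $\ell^p$ norm of the numbers $\norm{D^\alpha u}_{L^p(\Omega)}$, $|\alpha|\le n$. Lipschitz functions belong to $W^{1,p}(\Omega)$, and their partial derivatives are bounded by the Lipschitz constant. Taylor's formula with integral remainder carries over to Sobolev functions by mollification: for a fixed increment $y$, it holds at almost every $x$ for which the segment from $x$ to $x+y$ lies in the domain. We also need the following case of \cite[Chapter~VI, Theorem~5]{Ste}.

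\begin{theorem}[Extension]\label{thm:ext}
For $n\in\N$ and $1\le p\le\infty$ there is a bounded linear map $f\mapsto\tilde f$ from $W^{n,p}(\Omega)$ to $W^{n,p}(\R^d)$ with $\tilde f=f$ on $\Omega$.
\end{theorem}

\subsection{Fractional Sobolev spaces}
For $0<s<1$, the Sobolev--Slobodeckij norm $\norm{u}_{W^{s,p}(\Omega)}$ is the $\ell^p$ norm of the pair $(\norm{u}_{L^p(\Omega)},[u]_{s,p})$, where
\[
[u]_{s,p}^p:=\int_\Omega\int_\Omega\frac{|u(x)-u(y)|^p}{|x-y|^{sp+d}}\,dx\,dy\quad(p<\infty),\qquad
[u]_{s,\infty}:=\operatorname*{ess\,sup}_{x,y\in\Omega}\frac{|u(x)-u(y)|}{|x-y|^s}.
\]
To treat all $s$ at once, we will measure errors in the scaled norm
\[
\norm{u}_{K}:=\norm{u}_{L^p(\Omega)}+K^{-1}\norm{\nabla u}_{L^p(\Omega)},\qquad K\in\N,
\]
where $u$ may be complex-valued.

\section{Approximations with deep ReLU neural networks in Sobolev norms}\label{sec:main}
Apart from its last sentence, which the proof yields at no extra cost, the following statement is \cite[Theorem~4.1]{GKP}.

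\begin{theorem}\label{thm:main}
Fix integers $d\ge1$ and $n\ge2$, and let $1\le p\le\infty$, $B>0$, and $0\le s\le1$. There is a constant $c=c(d,n,p,B,s)>0$ such that for each $\eps\in(0,1/2)$ one can find an architecture $\Arch_\eps$, with $d$ inputs and one output, which satisfies
\begin{enumerate}[(i)]
\item $L(\Arch_\eps)\le c\,\log_2(\eps^{-n/(n-s)})$,
\item $M(\Arch_\eps)\le c\,\eps^{-d/(n-s)}\log_2(\eps^{-n/(n-s)})$,
\item $N(\Arch_\eps)\le c\,\eps^{-d/(n-s)}\log_2(\eps^{-n/(n-s)})$,
\end{enumerate}
and has the following property. For every real-valued $f$ with $\norm{f}_{W^{n,p}(\Omega)}\le B$, some network $\Phi^f_\eps$ with architecture $\Arch_\eps$ achieves
\[
\norm{R_\varrho(\Phi^f_\eps)-f}_{W^{s,p}(\Omega)}\le\eps.
\]
Moreover, the hidden layers of $\Phi_\eps^f$ do not depend on $f$, and the last layer depends linearly on $f$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The version for standard networks, \cite[Corollary~4.2]{GKP}, follows in the usual way.

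\begin{corollary}\label{cor:standard}
The architecture in Theorem~\ref{thm:main} can be taken to be standard if the logarithms in (ii) and (iii) are squared.
\end{corollary}

\begin{proof}
Our networks come from Lemma~\ref{lem:chain}, so only their first layer reads the input. The value of a hidden neuron is nonnegative, so one neuron and one weight copy it to the next layer. Copying all of them forward adds at most $L(\Arch_\eps)N(\Arch_\eps)$ neurons and weights.
\end{proof}

\section{Discussion and future work}\label{sec:disc}
We close by describing where the savings come from and what the method leaves open.
\begin{itemize}
\item \emph{No products.} Proposition~\ref{prop:exp} replaces the networks for squares, products, iterated products, and localized polynomials in \cite[Appendix~C]{GKP}. We never insert one approximation into another. The accompanying chain rule and product rule estimates therefore disappear, as does the induction that keeps track of ranges, derivatives, and zero sets.
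\item \emph{No localization.} One convolution (Lemma~\ref{lem:jackson}) replaces the partition of unity, the averaged Taylor polynomials, the Bramble--Hilbert lemma, and the summation over overlapping patches. Fractional orders are handled once, directly from the definition of the norm (Lemma~\ref{lem:frac}).
\item \emph{Skip connections.} The folded arguments are reused in reverse order, and storing them causes the second logarithm in Corollary~\ref{cor:standard}. It would be interesting to have an equally simple standard network of bounded width for $E$.
\item \emph{Scope.} The lower bound \cite[Theorem~4.3]{GKP} is a separate result, which we do not revisit. Our construction is linear in $f$ and does not give the faster rates that bit extraction achieves with deeper networks.
\end{itemize}

\appendix

\section{Estimates in Sobolev spaces}\label{app:sob}
The two lemmas of this appendix and their proofs are classical and do not involve networks. We include them to keep the paper self-contained.

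\subsection{Interpolation inequality}

\begin{lemma}\label{lem:frac}
Let $0\le s\le1$, $1\le p\le\infty$, $K\in\N$, and $u\in W^{1,p}(\Omega)$. Then $\norm{u}_{W^{s,p}(\Omega)}\lesssim K^s\norm{u}_K$.
\end{lemma}

\begin{proof}
The cases $s=0$ and $s=1$ are immediate, so it remains to bound $[u]_{s,p}$ for $0<s<1$. For $y\in\R^d$, let $\omega(y)$ be the $L^p$ norm of $u(\cdot+y)-u$ on $\Omega\cap(\Omega-y)$. The triangle inequality and integration along segments in the convex set $\Omega$ give
\[
\omega(y)\le\min\big\{2\norm{u}_{L^p(\Omega)},\,|y|\,\norm{\nabla u}_{L^p(\Omega)}\big\}\le2\min\{1,K|y|\}\,\norm{u}_K.
\]
For $p=\infty$ the claim follows from $\min\{1,K|y|\}\le K^s|y|^s$. For $p<\infty$ the substitution $z=Ky$ yields
\[
[u]_{s,p}^p=\int_{\R^d}\frac{\omega(y)^p}{|y|^{sp+d}}\,dy\le\big(2K^s\norm{u}_K\big)^p\int_{\R^d}\frac{\min\{1,|z|\}^p}{|z|^{sp+d}}\,dz,
\]
and the last integral is finite because $0<s<1$.
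\end{proof}

\subsection{Trigonometric approximation}
Next comes a Jackson-type estimate; see \cite[Chapter~7]{DL} for background.

\begin{lemma}\label{lem:jackson}
Let $n\ge2$, $1\le p\le\infty$, $K\in\N$, and $\norm{f}_{W^{n,p}(\Omega)}\le B$. There are complex numbers $\gamma_k$, linear in $f$, such that $P(x):=\sum_{k\in\Lambda_K}\gamma_ke^{ik\cdot x}$ satisfies
\[
\norm{f-P}_K\lesssim BK^{-n}\qquad\text{and}\qquad|\gamma_k|\lesssim B\quad\text{for all }k\in\Lambda_K.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1 (Construction of $P$)}: Let $Q:=(-\pi,\pi)^d$. Multiply the extension $\tilde f$ from Theorem~\ref{thm:ext} by a fixed function in $C_c^\infty(Q)$ that equals $1$ on $\Omega$, and continue the product $2\pi$-periodically in each variable. The result $g$ agrees with $f$ on $\Omega$, and $\norm{g}_{W^{n,p}(Q)}\lesssim B$.

Fix $\chi\in C_c^\infty((-1,1)^d)$ with $\chi=1$ near the origin, and let $\phi$ be the Schwartz function with $\chi(\xi)=\int_{\R^d}\phi(y)e^{i\xi\cdot y}\,dy$. Evaluating $\chi$ and its derivatives at $0$ shows that
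\begin{equation}\label{eq:moments}
\int_{\R^d}\phi(y)\,dy=1\qquad\text{and}\qquad\int_{\R^d}y^\beta\phi(y)\,dy=0\quad\text{for }\beta\ne0.
\end{equation}
Define
\[
P(x):=\int_{\R^d}\phi(y)\,g(x+y/K)\,dy.
\]
By Fubini's theorem, the Fourier coefficients of this periodic function are
\[
\gamma_k=\chi(k/K)\,(2\pi)^{-d}\int_Qg(x)e^{-ik\cdot x}\,dx,\qquad k\in\Z^d.
\]
They vanish outside $\Lambda_K$, are linear in $f$, and satisfy $|\gamma_k|\lesssim\norm{g}_{L^1(Q)}\lesssim B$.

\textbf{Step 2 (Error estimate)}: Let $|\alpha|\le1$, $u:=D^\alpha g$, and $r:=n-|\alpha|\ge1$. Taylor's formula reads
\[
u(x+z)=\sum_{|\beta|<r}\frac{z^\beta}{\beta!}D^\beta u(x)+H_z(x),\qquad
H_z(x):=\sum_{|\beta|=r}\frac{r z^\beta}{\beta!}\int_0^1(1-\tau)^{r-1}D^\beta u(x+\tau z)\,d\tau.
\]
Translations preserve the $L^p(Q)$ norm of a periodic function, so $\norm{H_z}_{L^p(Q)}\lesssim B|z|^r$. Now put $z=y/K$ and integrate against $\phi(y)$. The left-hand side becomes $D^\alpha P(x)$, and by \eqref{eq:moments} the sum over $|\beta|<r$ becomes $u(x)$. Minkowski's inequality gives
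\[
\norm{D^\alpha P-D^\alpha g}_{L^p(Q)}\le\int_{\R^d}|\phi(y)|\,\norm{H_{y/K}}_{L^p(Q)}\,dy\lesssim BK^{|\alpha|-n}.
\]
Restricting to $\Omega$ finishes the proof.
\end{proof}

\section{Upper bounds for approximations}\label{app:upper}
We first construct the only building block of our networks. The folding and unfolding in Steps~3 and~4 follow the idea of \cite{Huy}.

\begin{proposition}\label{prop:exp}
Let $h>0$, and let $E:\R\to\mathbb C$ agree with $e^{it}$ on $h\Z$ and be affine on each interval $[jh,(j+1)h]$, $j\in\Z$. Write $C:=\re E$ and $S:=\im E$.
\begin{enumerate}[(i)]
\item The function $t\mapsto E(t)-e^{it}$ vanishes at $0$ and is $h$-Lipschitz.
\item Let $m\in\N$, and let $\ell:\R^d\to\R$ be affine with $|\ell|\le2^mh$ on $\Omega$. Then there is a chain of length $4m+3$, two members of which coincide on $\Omega$ with $C\circ\ell$ and $S\circ\ell$.
\end{enumerate}
\end{proposition}

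\begin{proof}
\textbf{Step 1 (Interpolation error)}: On each grid interval, the slope of $E$ is the mean of $ie^{it}$ over that interval. The function $ie^{it}$ is $1$-Lipschitz and has modulus $1$. Hence $|E'(t)-ie^{it}|\le h$ and $|E'(t)|\le1$ for $t\notin h\Z$. The first bound proves (i). The second, together with $S(0)=0$, gives $|S(t)|\le|t|$ for all $t$.

\textbf{Step 2 (Exact identities)}: For $a\in h\Z$ we have
\[
E(t+a)=e^{ia}E(t)\qquad\text{and}\qquad E(-t)=\overline{E(t)},
\]
because in both equations the two sides agree on $h\Z$ and are affine in between. In particular, $C$ is even and $S$ is odd. Since $|S(|t|)|\le|t|$, the number $t+S(|t|)$ is zero or has the sign of $t$. Thus
\[
\big|t+S(|t|)\big|-|t|=\sign(t)\,S(|t|)=S(t),
\]
and \eqref{eq:identities} is proved. Inserting the real and imaginary parts of $E(|t|)=e^{ia}E(|t|-a)$, we obtain for all $t\in\R$ and $a\in h\Z$
\begin{equation}\label{eq:recursion}
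\begin{aligned}
C(t)&=\cos(a)\,C(|t|-a)-\sin(a)\,S(|t|-a),\\
S(t)&=\big|t+\sin(a)\,C(|t|-a)+\cos(a)\,S(|t|-a)\big|-|t|.
\end{aligned}
\end{equation}

\textbf{Step 3 (Folding)}: Set $a_j:=2^{j-1}h\in h\Z$ for $1\le j\le m$, and define
\[
t_m:=\ell,\qquad t_{j-1}:=|t_j|-a_j\quad\text{for }j=m,\dots,1.
\]
By downward induction, $|t_j|\le2^jh$ on $\Omega$. In particular $|t_0|\le h$ on $\Omega$, so that
\[
C_0:=1-\frac{1-\cos h}{h}\,|t_0|\qquad\text{and}\qquad S_0:=\frac{\sin h}{h}\,t_0
\]
coincide there with $C\circ t_0$ and $S\circ t_0$.

\textbf{Step 4 (Unfolding)}: For $j=1,\dots,m$ define
\begin{align*}
C_j&:=\cos(a_j)\,C_{j-1}-\sin(a_j)\,S_{j-1},\\
V_j&:=t_j+\sin(a_j)\,C_{j-1}+\cos(a_j)\,S_{j-1},\\
S_j&:=|V_j|-|t_j|.
\end{align*}
By \eqref{eq:recursion} and induction, $C_j=C\circ t_j$ and $S_j=S\circ t_j$ on $\Omega$. The list
\[
t_m,\dots,t_0,\ C_0,S_0,\ C_1,V_1,S_1,\ \dots,\ C_m,V_m,S_m
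\]
is a chain of length $4m+3$, and its members $C_m$ and $S_m$ are as required in (ii).
\end{proof}

It remains to substitute $E$ for the exponential in Lemma~\ref{lem:jackson}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (Architecture)}: For an integer $K\ge2$, to be chosen in Step~3, set
\[
h:=K^{-(n+d+1)}\qquad\text{and}\qquad m:=\lceil\log_2(dK/h)\rceil\lesssim\log_2K.
\]
Then $|k\cdot x|\le dK\le2^mh$ for $k\in\Lambda_K$ and $x\in\Omega$. Proposition~\ref{prop:exp}~(ii), with $\ell(x)=k\cdot x$, provides one chain of length $4m+3$ for each of the $(2K+1)^d$ frequencies $k\in\Lambda_K$. Lemma~\ref{lem:chain} turns these chains into an architecture $\Arch$ with
\begin{equation}\label{eq:size}
L(\Arch)\lesssim\log_2K\qquad\text{and}\qquad M(\Arch),\,N(\Arch)\lesssim K^d\log_2K.
\end{equation}

\textbf{Step 2 (Approximation error)}: Given $f$, take $\gamma_k$ and $P$ from Lemma~\ref{lem:jackson} and put $F(x):=\sum_{k\in\Lambda_K}\gamma_kE(k\cdot x)$. On $\Omega$, the function
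\[
\re F(x)=\sum_{k\in\Lambda_K}\big(\re(\gamma_k)\,C(k\cdot x)-\im(\gamma_k)\,S(k\cdot x)\big)
\]
is a linear combination of members of the chains. It therefore agrees on $\Omega$ with the realization of a network $\Phi^f$ with architecture $\Arch$. Only the last layer of $\Phi^f$ depends on $f$, and it does so linearly.

By Proposition~\ref{prop:exp}~(i), the function $F-P$ vanishes at the origin and is Lipschitz on $\R^d$ with constant at most
\[
h\sum_{k\in\Lambda_K}|\gamma_k|\,|k|\lesssim BhK^{d+1}=BK^{-n}.
\]
Hence $|F-P|+|\nabla(F-P)|\lesssim BK^{-n}$ almost everywhere on $\Omega$. As $f$ is real-valued, we get
\[
\norm{f-\re F}_K\le\norm{f-P}_K+\norm{P-F}_K\lesssim BK^{-n}.
\]
Lemma~\ref{lem:frac} now yields a constant $c_1=c_1(d,n,p,B,s)\ge1$ such that
\begin{equation}\label{eq:error}
\norm{f-R_\varrho(\Phi^f)}_{W^{s,p}(\Omega)}\le c_1K^{-(n-s)}.
\end{equation}

\textbf{Step 3 (Choice of $K$)}: Let $K:=\lceil(c_1/\eps)^{1/(n-s)}\rceil$. Then $K\ge2$, and the right-hand side of \eqref{eq:error} is at most $\eps$. Since $n-s\ge1$ and $\log_2(\eps^{-n/(n-s)})\ge1$, we also have
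\[
K\le2c_1\,\eps^{-1/(n-s)}\qquad\text{and}\qquad\log_2K\le\big(1+\log_2(2c_1)\big)\log_2(\eps^{-n/(n-s)}).
\]
With $\Arch_\eps:=\Arch$ and $\Phi_\eps^f:=\Phi^f$, the bounds (i)--(iii) follow from \eqref{eq:size}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BN} A.~Ben-Tal and A.~Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26(2):193--205, 2001.

\bibitem{DDFHP} I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin, and G.~Petrova. Nonlinear approximation and (deep) ReLU networks. \emph{Constr. Approx.}, 55:127--172, 2022.

\bibitem{DL} R.~A. DeVore and G.~G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.

\bibitem{EPGB} D.~Elbr\"achter, D.~Perekrestenko, P.~Grohs, and H.~B\"olcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory}, 67(5):2581--2623, 2021.

\bibitem{GKP} I.~G\"uhring, G.~Kutyniok, and P.~Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. arXiv:1902.07896, 2019.

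\bibitem{GR} I.~G\"uhring and M.~Raslan. Approximation rates for neural networks with encodable weights in smoothness spaces. \emph{Neural Networks}, 134:107--130, 2021.

\bibitem{Huy} D.~Huybrechs. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104, 2025.

\bibitem{LFZ} Z.~Li, F.~Fan, and T.~Zeng. Efficient approximation to analytic and $L^p$ functions by height-augmented ReLU networks. arXiv:2603.11128, 2026.

\bibitem{MM} H.~N. Mhaskar and C.~A. Micchelli. Degree of approximation by neural and translation networks with a single hidden layer. \emph{Adv. Appl. Math.}, 16(2):151--183, 1995.

\bibitem{Nag} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{OPS} J.~A.~A. Opschoor, P.~C. Petersen, and C.~Schwab. Deep ReLU networks and high-order finite element methods. \emph{Anal. Appl.}, 18(5):715--770, 2020.

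\bibitem{SUV} C.~Schneider, M.~Ullrich, and J.~Vyb\'iral. Nonlocal techniques for the analysis of deep ReLU neural network approximations. arXiv:2504.04847, 2025.

\bibitem{Sie} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. arXiv:2211.14400, 2022.

\bibitem{Ste} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem{Tel} M.~Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

\bibitem{YLW} Y.~Yang, Z.~Li, and Y.~Wang. Approximation in shift-invariant spaces with deep ReLU neural networks. arXiv:2005.11949, 2020.

\bibitem{YYX} Y.~Yang, H.~Yang, and Y.~Xiang. Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. arXiv:2305.08466, 2023.

\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

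\end{thebibliography}

\end{document}
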